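# Learning a Chaotic Map from One Noisy Orbit: Exact Exponents, Shadowing, and Rényi Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the parameter of a chaotic map can be learned from a single orbit of length $n$ observed in Gaussian noise. The results cover smooth monotone families of expanding maps $x\mapsto F_\theta(x)\bmod 1$ that fix the origin, including the Rényi maps $x\mapsto\theta x\bmod1$. They hold at every noise level. At almost every parameter the optimal error is $n^{-\alpha+o(1)}$, with $\alpha=\lambda/(2\lambda-\kappa)$. Here $\lambda$ is the Lyapunov exponent and $\kappa$ is an order-two Rényi information rate between the orbit and its observations. The minimax exponent is given by the same formula, evaluated along the least informative orbit. Maximum likelihood on a grid attains both exponents. They lie strictly between $1/2$ and $1$, tend to $1$ as the noise vanishes, and tend to $1/2$ as it grows. Thus the root-$n$ rate can always be beaten, and the noise level changes the exponent of the sample complexity. The gain disappears if the data are independent segments of length $o(\log n)$.

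**Keywords:** learning dynamical systems · observational noise · minimax rates · shadowing · Rényi divergence

## 1 Introduction

Many time series are modelled as a deterministic system seen through measurement noise. The learner receives noisy versions of one orbit $X_{t+1}=T_\theta(X_t)$ and must estimate $\theta$. A basic question is how fast the error can decrease with the number $n$ of observations.

For chaotic systems this question has resisted a sharp answer. The survey [1] singles out deterministic dynamics with observational noise as the setting with the least developed statistical theory. Maximum likelihood is consistent under general conditions [2], but that theorem gives no rate. Moment estimators work at the usual scale $n^{-1/2}$, while numerical and heuristic studies report faster convergence [3, 4].

Two effects compete. A small parameter change is amplified exponentially along an orbit. However, a change of initial condition can usually compensate for it, so that an orbit of one map is shadowed by an orbit of another. Shadowing fails only at rare times, and Gaussian noise prevents the learner from locating those times exactly.

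We resolve this competition for a class of expanding interval maps. There are three results.

First, we find the minimax exponent (Theorem 4.3). It equals $1/(2-\gamma_*)$, where $\gamma_*$ is the smallest asymptotic ratio of Rényi information to expansion along an orbit.

Second, we find the optimal exponent at almost every parameter (Theorem 4.5):
$$\alpha(\theta)=\frac{\lambda(\theta)}{2\lambda(\theta)-\kappa(\theta)} .$$
No estimator improves on it on a set of positive measure. As the noise level varies, $\alpha(\theta)$ takes every value in $(1/2,1)$ (Proposition 4.1).

Third, we show that long stretches of the orbit are needed. Independent segments of length $o(\log n)$ permit no exponent above $1/2$ (Proposition 4.6).

To our knowledge, no earlier work determines a noise-dependent optimal exponent for a chaotic family at every level of Gaussian noise. Both directions of our proof rest on one estimate. The Hellinger distance between two nearby models is, up to a smaller term, comparable to the $L^2$ norm of the posterior probability that shadowing fails.

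### 1.1 Related Work

The closest rigorous work is the consistency theorem of McGoff, Mukherjee, Nobel and Pillai [2]. Lalley and Nobel [5] show that homoclinic orbits obstruct consistent recovery of the hidden states under unbounded noise. Pisarenko and Sornette [6] discuss moment estimators and the difficulties of classical likelihood theory for chaotic series. Wieck-Sosa and Shalizi [7] prove identification of dynamic models from finitely many random features.

Horbelt and Timmer [4] study scaling laws for parameter errors, including laws faster than $n^{-1/2}$. The idea that one-sided failure of shadowing in parameter space permits fast estimation appears in Hung's work [3]. Shadowing across parameters was studied for tent maps by Coven, Kan and Yorke [8]. Single-trajectory bounds such as [9] concern observed states driven by process noise. The rates in [10] concern differential equations sampled with a shrinking time step.

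Several tools are adapted from earlier work, and we prove the versions that we use. The ordering of admissible words goes back to Rényi and Parry [11, 12]. The device of lowering one digit is used by Pfister and Sullivan [13]. Cone methods for filters of chaotic maps appear in [14], and Hellinger subadditivity is due to Daskalakis and Pan [15]. Equidistribution of the endpoint orbit is due to Schmeling [16] for Rényi maps and to Schnellmann [17] for nonlinear versions. The passage between testing and estimation follows Le Cam [18]. Our second-moment calculation resembles those for sparse mixtures [19].

## 2 Noisy Orbit Models

**Assumption 2.1 (Monotone expanding family).** The set $\Theta$ is a compact interval of positive length. The function $(\theta,x)\mapsto F_\theta(x)$ is $C^2$ on $\Theta\times[0,\infty)$, and for some $b>1$,
$$F_\theta(0)=0,\qquad F_\theta'(x)\ge b,\qquad \partial_\theta F_\theta(x)>0\ \text{ for }x>0 .$$

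Let $T_\theta x=F_\theta(x)\bmod 1$ on $[0,1)$. Let $\mu_\theta$ be the invariant measure obtained as the limit of the images of Lebesgue measure under $T_\theta^k$. Section 3.2 constructs it and its density $\rho_\theta$. For a known $\sigma>0$, the data are
$$Y_t=X_t+\sigma\xi_t\quad(0\le t<n),\qquad X_{t+1}=T_\theta X_t,\qquad X_0\sim\mu_\theta .$$
The $\xi_t$ are standard Gaussian variables, independent of each other and of $X_0$.

We write $P_\theta^k$ for the law of $k$ consecutive observations and $p_\theta$ for its density. A bar, as in $\bar P_\theta$ or $\bar p_\theta$, means that $X_0$ is uniform instead. The estimator $\hat\theta_n$ maximizes $p_\theta(Y_0,\dots,Y_{n-1})$ over a grid $\mathcal G_n\subset\Theta$ of spacing $n^{-4}$.

For $a\in[0,1]^k$, let $\varphi_a$ be the density of $N(a,\sigma^2I_k)$. Its Rényi divergence of order two from $P_\theta^k$ is
$$D^\theta(a)=\log\int_{\mathbb R^k}\frac{\varphi_a(y)^2}{p_\theta(y)}\,dy .$$
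Along the orbit of $x$, put
$$D_k^\theta(x)=D^\theta(x,T_\theta x,\dots,T_\theta^{k-1}x),\qquad S_k^\theta(x)=\sum_{t<k}\log F_\theta'(T_\theta^tx).$$

**Definition 2.2 (Exponents).** Set
$$\lambda(\theta)=\int S_1^\theta\,d\mu_\theta,\qquad \kappa(\theta)=\lim_{k\to\infty}\frac1k\int D_k^\theta\,d\mu_\theta,\qquad \gamma(\theta)=\frac{\kappa(\theta)}{\lambda(\theta)},$$
$$\gamma_*=\lim_{k\to\infty}\Big(\inf_{\theta,x}\frac{D_k^\theta(x)}{S_k^\theta(x)}\Big),\qquad \alpha(\theta)=\frac1{2-\gamma(\theta)},\qquad \alpha_*=\frac1{2-\gamma_*}.$$
Lemma 3.4 shows that the limits exist.

We use the Hellinger distance $H=\|\sqrt p-\sqrt q\|_2$ and the affinity $\operatorname{aff}=\int\sqrt{pq}=1-H^2/2$. Recall that $H^2/2\le\mathrm{TV}\le H$.

Positive constants $c,C$ may change between occurrences. They depend only on $F$, $\Theta$ and $\sigma$, locally uniformly in $\sigma$. Similarly, $B(y)$ denotes any factor of the form $e^{C(1+\|y\|_\infty)}$. We omit $\theta$ when it is fixed.

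## 3 Shadowing, Filtering, and Local Distinguishability

### 3.1 Backward orbits

A *word* $w=d_0\cdots d_{k-1}$ is a string of integers between $0$ and $\max_\theta F_\theta(1)$. For $z\in[0,1]$, define $x_t=x_t(w,z,\theta)$ by
$$x_k=z,\qquad x_t=F_\theta^{-1}(x_{t+1}+d_t),$$
and put $g_{w,\theta}(z)=x_0$. These points stay in a fixed compact interval. They are strictly increasing in $z$, nondecreasing in each digit, and nonincreasing in $\theta$.

The pair $(w,z)$ is *admissible* if $x_t<1$ for all $t\le k$. In that case $(x_t)$ is an orbit of $T_\theta$. Admissible pairs of length $k$ correspond bijectively to initial points $x_0\in[0,1)$. The *cylinder* $[w]$ is the interval of initial points with word $w$.

We call $w$ *full* if $x_t(w,1,\theta)<1$ for all $t<k$. Then $(w,z)$ is admissible for every $z<1$. Fullness survives lowering digits and small changes of $\theta$.

**Lemma 3.1 (Changing digits).**

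(a) We have $|x_t(w,z,\theta)-x_t(w,z',\theta')|\le b^{t-k}|z-z'|+C|\theta-\theta'|$. If $w,w'$ differ in at most $j$ places, then
$$\sum_{t<k}|x_t(w,z,\theta)-x_t(w',z',\theta)|\le C(1+j).$$

(b) Let $(w,z)$ be admissible with $w\ne0^k$. Form $w^-$ by lowering the last nonzero digit by one. Then $w^-$ is full, and $g_{w^-}(z')\le g_w(z)$ for all $z'\in[0,1]$.

(c) The word $0^k$ is full. So is $0^i10^j$ whenever $j$ exceeds a constant.

*Proof.* Part (a) follows by iterating
$$|x_t-x_t'|\le b^{-1}\big(|x_{t+1}-x'_{t+1}|+|d_t-d_t'|\big)+C|\theta-\theta'|.$$
For (b), let $i$ be the modified position and let $(x'_t)$ belong to $(w^-,z')$. For $i<t<k$ we have $x_t'\le1/b$. Also $x_i'\le F^{-1}(d_i)\le x_i$, so $x_t'\le x_t<1$ for all $t\le i$. For (c), use $F^{-1}(x)\le x/b$ and choose $j$ with $1+b^{-j}<b$. ∎

Note that $-\log g_w'(z)=\sum_{t<k}\log F'(x_t)$. Hence changing $z$ and a bounded number of digits changes $g_w'$ by a bounded factor. It changes $\varphi_{(x_0,\dots,x_{k-1})}(y)$ by a factor of at most $B(y)$. We refer to these two facts as *bounded distortion*.

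### 3.2 Stability of the filter

Fix $L\ge1$. A *weight* is a positive function $\psi$ on $[0,1]$ whose logarithm is $L$-Lipschitz. Define
$$\mathcal L_\psi u(z)=\sum_{Tx=z}\frac{\psi(x)u(x)}{F'(x)} .$$
A *filter* is a probability density proportional to $\mathcal L_{\psi_{k-1}}\cdots\mathcal L_{\psi_0}1$, for some $k\ge0$ and some weights.

**Lemma 3.2 (Uniform forgetting).** There is $M\le e^{CL}$ with the following properties.

(a) Every filter takes values in $[1/M,M]$.

(b) Apply the same $k$ weighted operators to two filters and normalize. The results are within $4\exp(-k/(2M^3))$ in $L^1$.

*Proof.* Let $\mathcal C(K)$ consist of the positive functions $u$ for which $u(z)e^{-Kz}$ is nonincreasing. Each inverse branch of $T$ is increasing, $1/b$-Lipschitz, and defined on an interval starting at $0$. Therefore $\mathcal L_\psi$ maps $\mathcal C(K)$ into $\mathcal C((K+L+C)/b)$. Take $K=2(L+C)/(b-1)$. Then $\mathcal C(K)$ is invariant, and $k$ operators map $\mathcal C(2K)$ into $\mathcal C(K)$ once $b^k\ge3$.

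Write $\operatorname{osc}u=\sup u/\inf u$. Let $u\in\mathcal C(2K)$, and let $v$ be its image under $k\ge1$ operators:
$$v(z)=\sum_{w:\,(w,z)\text{ admissible}}u(g_wz)\,g_w'(z)\prod_{t<k}\psi_t(x_t).$$
Fix $z,z'\in[0,1)$. By Lemma 3.1(a,b), the term of a word $w\ne0^k$ at $z$ is at most $e^{CL}$ times the term of $w^-$ at $z'$. The map $w\mapsto w^-$ is at most $k$-to-one. By Lemma 3.1(a,c), the term of $0^k$ at $z$ is at most $e^{CL}\operatorname{osc}u$ times each of $ck$ terms at $z'$. Thus
$$\operatorname{osc}v\le G\Big(k+\frac{\operatorname{osc}u}{k}\Big),\qquad G=e^{CL}.\tag{3.1}$$

Put $\ell=\lceil4G\rceil$ and $M=4G\ell$, enlarging $G$ so that $b^\ell\ge3$. Let $\mathcal K=\{u\in\mathcal C(K):\operatorname{osc}u\le M\}$. Call a product of between $\ell$ and $2\ell$ operators a *block*. By (3.1), a block maps
$$\{u\in\mathcal C(2K):\operatorname{osc}u\le2M\}\quad\text{into}\quad\mathcal K .\tag{3.2}$$
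A product of $k\ge\ell$ operators splits into $\lfloor k/\ell\rfloor$ blocks. For $k<\ell$, apply (3.1) directly to $u=1$. Hence every filter lies in $\mathcal K$, which proves (a).

For (b), scale $u,v\in\mathcal K$ so that their images under all $k$ operators have mass one. By positivity, $\inf u\le\sup v$ and $\inf v\le\sup u$. With $h=\frac12\min(\inf u,\inf v)$, it follows that $2h\le u,v\le2M^2h$.

The functions $u-h$ and $v-h$ belong to the left-hand set in (3.2), because subtracting $h\le u/2$ at most doubles increments of $\log u$. Their difference is still $u-v$. Their final images have equal mass, which is at most $1-1/(2M^2)$. Apply one block and repeat the subtraction. After all blocks, the original images differ in $L^1$ by at most $2(1-1/(2M^2))^{\lfloor k/\ell\rfloor}$. Since $\ell\le M$, this proves (b). ∎

Taking all weights equal to one shows that $\mathcal L_1^k1$ is Cauchy in $L^1$. Its limit $\rho_\theta$ is invariant, and
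$$\|\mathcal L_1^k1-\rho_\theta\|_1\le Ce^{-ck},\qquad c\le\rho_\theta\le C.\tag{3.3}$$
In particular, $p_\theta$ and $\bar p_\theta$ agree up to a bounded factor. By passing to the limit, Lemma 3.2 also holds for filters started from $\rho_\theta$.

The conditional density of $X_t$, given any collection $y$ of earlier observations, is a filter with $L\le C(1+\|y\|_\infty)$. Observed times contribute their Gaussian likelihood, and unobserved times contribute the weight one. This density therefore lies between $1/B(y)$ and $B(y)$. For consecutive blocks of observations we obtain
$$B(y)^{-1}p(y)p(y')\le p(y,y')\le B(y)\,p(y)p(y').\tag{3.4}$$

### 3.3 The event on which shadowing fails

**Proposition 3.3 (Hellinger distance as a posterior norm).** There are constants $c_1,C_1$ with the following property. Let $\theta<\theta'$, $\Delta=\theta'-\theta$, and $m=s+k\le1/\Delta$. Under $\bar P_{\theta'}$ there is an event $E$ with
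$$\bigcup_{t<m}\{X_t\ge1-c_1\Delta\}\subseteq E\subseteq\bigcup_{t<m}\{X_t\ge1-C_1\Delta\}\tag{3.5}$$
such that $r=\bar P_{\theta'}(E\mid Y_s,\dots,Y_{m-1})$ satisfies
$$\tfrac12\|r\|_2-\delta\le H(P_\theta^k,P_{\theta'}^k)\le\|r\|_2+\delta,\qquad \delta=C(m\Delta+e^{-cs}).\tag{3.6}$$
The norm is that of $L^2(\bar P_{\theta'})$.

*Proof.* Represent an orbit by a pair $(w,z)$ of length $m$. Under $\bar P_\theta$ this pair has density $g'_{w,\theta}(z)$ on the $\theta$-admissible pairs. By monotonicity, every $\theta$-admissible pair is $\theta'$-admissible. Let $E$ be the event that the pair is not $\theta$-admissible.

Let $x_t$ and $x_t'$ be the backward orbits of the same pair under $\theta$ and $\theta'$. Then $0\le x_t-x_t'\le C_1\Delta$. If $t<m$ and $x_t'\ge1/2$, then
$$F_\theta(x_t)=x_{t+1}+d_t\ge x'_{t+1}+d_t=F_{\theta'}(x_t')\ge F_\theta(x_t')+c\Delta .$$
Hence $x_t\ge x_t'+c_1\Delta$, where we may take $c_1\le1/2$. This gives (3.5).

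Now compare $\bar P_\theta$ with the restriction of $\bar P_{\theta'}$ to $E^c$, as measures on $(w,z,Y_s,\dots,Y_{m-1})$. They have the same support. The logarithms of their $(w,z)$-densities differ by at most $Cm\Delta$. Their conditional Gaussian means differ by at most $C\Delta$ in each coordinate. Their Hellinger distance is therefore at most $Cm\Delta$, and marginalization cannot increase it.

If $q$ is the observation density under $\bar P_{\theta'}$, the restricted measure has observation density $(1-r)q$. Since $r/2\le1-\sqrt{1-r}\le r$, its Hellinger distance from $q$ lies between $\frac12\|r\|_2$ and $\|r\|_2$. Finally, (3.3) shows that replacing the law of $X_s$ by the stationary law costs at most $Ce^{-cs}$ for each parameter. ∎

The states have bounded densities, so $\|r\|_2^2\le\bar P_{\theta'}(E)\le Cm\Delta$. Taking $s=k=n$ gives
$$H(P_\theta^n,P_{\theta'}^n)\le Cn^{-3/2}\qquad\text{if }|\theta-\theta'|\le n^{-4}.\tag{3.7}$$
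In the proof, the two laws of $(w,z)$ are within $Cm\Delta$ in total variation, and the corresponding states are within $C\Delta$. Letting $\Delta\to0$ and then $s\to\infty$ shows that the stationary law of $(X_0,\dots,X_{k-1})$ is weakly continuous in $\theta$.

### 3.4 Rényi information along an orbit

Suppose a probability density $q$ on $\mathbb R^k$ satisfies $|\partial_t\log q(y)+y_t/\sigma^2|\le2/\sigma^2$ for every coordinate $t$. Conditionally on the others, each coordinate has a Gaussian density multiplied by the exponential of a $2/\sigma^2$-Lipschitz function. Its exponential moments are therefore uniformly bounded. Bounding a maximum by a sum, and then using Jensen's inequality, gives
$$\int B(y)q(y)\,dy\le Ck,\qquad \int B(y)^{-1}q(y)\,dy\ge\frac1{Ck}.\tag{3.8}$$
This applies to every mixture of the densities $\varphi_a$, $a\in[0,1]^k$. It also applies to the tilted density $q_a=e^{-D(a)}\varphi_a^2/p$.

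**Lemma 3.4 (Almost additivity).**

(a) We have $0\le D^\theta(a)\le k/\sigma^2$. The function $D^\theta(a)$ is continuous in $(\theta,a,\sigma)$ and nonincreasing in $\sigma$.

(b) If $\|a-a'\|_1\le C$, then $|D(a)-D(a')|\le\log(Ck)$.

(c) There is $C_0$ such that $|D_{\ell+k}(x)-D_\ell(x)-D_k(T^\ell x)|\le\log(C_0\ell)$.

(d) The limits in Definition 2.2 exist, and
$$\Big|\kappa-\frac1\ell\int D_\ell\,d\mu\Big|\le\frac{\log(C_0\ell)}\ell .$$

*Proof.* The bounds in (a) follow from Cauchy–Schwarz, convexity, and the identity $\int\varphi_a^2/\varphi_{a'}=e^{\|a-a'\|_2^2/\sigma^2}$. Continuity follows from weak continuity of the state law and dominated convergence, using $p\ge\min_{a'}\varphi_{a'}$. Monotonicity is the data-processing inequality.

For (b), use $\varphi_{a'}^2\le B(y)\varphi_a^2$ and (3.8) for $q_a$. For (c), insert (3.4) into the definition of $D_{\ell+k}$. The integral factors, and (3.8) applies to the first block.

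Next cut an orbit into blocks of length $\ell$, apply (c), and average over the $\ell$ possible offsets. This gives
$$\Big|D_k(x)-\frac1\ell\sum_{t=0}^{k-\ell}D_\ell(T^tx)\Big|\le\frac k\ell\log(C_0\ell)+C\ell .\tag{3.9}$$
Integrating against $\mu$ proves the claims about $\kappa$.

Let $\gamma_k=\inf_{\theta,x}D_k^\theta(x)/S_k^\theta(x)$. Since $k\log b\le S_k\le Ck$, (3.9) gives
$$\liminf_k\gamma_k\ge\gamma_\ell-\frac{\log(C_0\ell)}{\ell\log b}.$$
Taking the upper limit in $\ell$ shows that $\gamma_k$ converges. ∎

### 3.5 Two-sided bounds for one window

**Theorem 3.5 (Local distinguishability).** Let $\Delta=\theta'-\theta>0$ be sufficiently small, and put $\Lambda=\lceil\log^2(1/\Delta)\rceil$. Let $[w]$ be a $\theta'$-cylinder of length $k\le\Lambda$. Fix $x\in[w]$, and write $D=D_k^{\theta'}(x)$ and $S=S_k^{\theta'}(x)$.

(a) For every interval $A\subseteq[w]\cap[1-c_1\Delta,1)$,
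$$H(P_\theta^k,P_{\theta'}^k)\ge c\Lambda^{-1/2}|A|\,e^{D/2}-C\Lambda\Delta .$$

(b) If $[w]\supseteq[1-C_1\Delta,1)$, then for all $m\ge\Lambda$,
$$H(P_\theta^m,P_{\theta'}^m)\le Cm^2\big(\Delta+e^{D/2-S}\big).$$

*Proof.* Use Proposition 3.3 with $s=\Lambda$, so that $e^{-cs}\le\Delta$. Let $a$ be the first $k$ points of the orbit of $x$. All densities below refer to $\theta'$.

For (a), the event $E$ contains $\{X_s\in A\}$. By bounded distortion, the joint density of this event and $(Y_s,\dots,Y_{s+k-1})$ is at least $|A|\varphi_a(y)/B(y)$. The marginal density is at most $Cp(y)$. By (3.8),
$$\|r\|_2^2\ge|A|^2e^{D}\int B(y)^{-1}q_a(y)\,dy\ge c|A|^2e^D/k .$$
Now apply (3.6).

For (b), assume $2m\Delta\le1$, since otherwise the bound is trivial. The event $E$ lies in the union of the events $\{X_t\in[w]\}$ for $t<2m$. Fix such a $t$. Conditioning on more observations increases the $L^2$ norm of a conditional probability, so we condition on $Y_0,\dots,Y_{3m-1}$.

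Split these observations as $(y^-,y^0,y^+)$, where $y^0$ covers times $t,\dots,t+k-1$. Lemma 3.2(a), bounded distortion, and the change of variables $z=T^kX_t$ bound the joint density with the event $\{X_t\in[w]\}$ by
$$B(y^-)B(y^0)\;p(y^-)\,\varphi_a(y^0)\,e^{-S}\,p(y^+).$$
By (3.4), the marginal density is at least $p(y^-)p(y^0)p(y^+)/(B(y^-)B(y^0))$. Square the first bound, divide by the second, and integrate. Using (3.8) twice,
$$\big\|\bar P_{\theta'}(X_t\in[w]\mid Y_0,\dots,Y_{3m-1})\big\|_2^2\le Cm^2e^{D-2S}.$$
Sum the norms over $t<2m$ and apply (3.6). ∎

When $e^{-S}\approx\Delta$, both bounds give $H^2\approx\Delta^{2-D/S}$. This is the source of the exponents.

## 4 Exact Learning Exponents

### 4.1 Dependence on the noise level

**Proposition 4.1 (Range of the exponents).** For every $\theta$ and $\sigma>0$,
$$0<\gamma_*\le\gamma(\theta)<1,\qquad \gamma(\theta)\le\frac1{\sigma^2\log b}.$$
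Moreover, $\gamma_*\to1$ as $\sigma\to0$. The exponent $\alpha(\theta)$ is continuous and nonincreasing in $\sigma$, with range $(1/2,1)$.

*Proof.* Integrating $D_k\ge\gamma_kS_k$ gives $\gamma_*\le\gamma(\theta)$. The upper bound in $\sigma$, continuity, and monotonicity follow from Lemma 3.4(a,d). It remains to prove the strict inequalities and the small-noise limit.

*Lower bound.* Let $a$ be the first $k$ points of the orbit of $x$, and let $X=(X_0,\dots,X_{k-1})$. Suppose $\|X-a\|_2^2\le\eta k$. Digits satisfy $d_t=F(x_t)-x_{t+1}$, so the two words differ in at most $C\eta k+1$ places. Also $S_k(X_0)\ge S_k(x)-C\sqrt\eta\,k$. Counting the possible cylinders gives, for large $k$,
$$P_\theta(\|X-a\|_2^2\le\eta k)\le e^{-S_k(x)+\omega(\eta)k}.$$
Here $\omega(\eta)\to0$ as $\eta\to0$, independently of $\sigma$, $\theta$ and $x$.

Let $V=\{y:\|y-a\|_2^2\le(\sigma^2+\eta/2)k\}$. For large $k$, $\int_V\varphi_a\ge1/2$. If $\|X-a\|_2^2>\eta k$ and $Y\in V$, then
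$$2\sigma\langle X-a,\xi\rangle\le-\tfrac14\|X-a\|_2^2\qquad\text{or}\qquad\sigma^2(\|\xi\|_2^2-k)\le-\tfrac14\eta k .$$
These events have conditional probabilities at most $e^{-\eta k/(128\sigma^2)}$ and $e^{-\eta^2k/(64\sigma^4)}$. Cauchy–Schwarz gives $e^{D_k(x)}\ge1/(4P_\theta^k(V))$. Therefore
$$D_k(x)\ge\min\Big\{S_k(x)-\omega(\eta)k,\ \frac{\eta k}{128\sigma^2},\ \frac{\eta^2k}{64\sigma^4}\Big\}-\log12 .$$
A small fixed $\eta$ yields $\gamma_*>0$. Letting $\sigma\to0$ and then $\eta\to0$ yields $\liminf_{\sigma\to0}\gamma_*\ge1$.

*Upper bound.* Let $N(x)$ count the full words that differ from the word of $x$ in at most $11$ places. Keeping only their cylinders gives $p(y)\ge N(x)e^{-S_k(x)}\varphi_a(y)/B(y)$. By (3.8),
$$D_k(x)\le S_k(x)+\log(Ck)-\log N(x).$$
Lemma 3.1 gives $N(x)\ge1$. If the word of $x$ has at least $\sqrt k$ nonzero digits, we may lower the last one and any ten others. Then $N(x)\ge ck^5$ for large $k$.

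There are only $e^{o(k)}$ remaining words, and each has measure at most $Cb^{-k}$. Hence $\int D_k\,d\mu\le\lambda k-3\log k$ for large $k$. Lemma 3.4(d) now gives $\kappa<\lambda$. ∎

### 4.2 From windows to the whole trajectory

**Lemma 4.2 (Accumulation of information).** Fix $0<\varepsilon<1/2$, and let $m=\lceil n^\varepsilon\rceil$. The following hold uniformly in the parameters.

(a) $\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\le\sqrt n\,H(P_\theta^m,P_{\theta'}^m)+o(1)$.

(b) Suppose that $H^2(P_\theta^m,P_{\theta'}^m)\ge n^{-1+2\varepsilon}$ whenever $|\theta'-\theta|>r_n$. Then $P_\theta(|\hat\theta_n-\theta|>r_n)=O(n^{-3/2})$.

*Proof.* With probability $1-O(n^{-40})$, all observations have absolute value at most $(\log n)^{2/3}$. For such observations Lemma 3.2 holds with $M=n^{o(1)}$. Two filters then agree to within $O(n^{-40})$ after $m-1$ common steps.

For (a), let $Q_\theta^n$ be the stationary Markov chain of order $m-1$ whose $m$-windows have law $P_\theta^m$. Replace the conditional laws of $P_\theta^n$ by those of $Q_\theta^n$, one at a time, starting from the last. Each replacement costs $O(n^{-40})$ in total variation. Thus $\mathrm{TV}(P_\theta^n,Q_\theta^n)=o(1)$.

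Suppose $U\to V\to W$ is Markov under two densities $p,q$, and let $h(v)$ be the affinity of their conditional laws of $W$. Cauchy–Schwarz in $u$ gives
$$\begin{aligned}\operatorname{aff}_{UV}-\operatorname{aff}_{UVW}&=\iint\sqrt{p(u,v)q(u,v)}\,(1-h(v))\,du\,dv\\&\le\int\sqrt{p(v)q(v)}\,(1-h(v))\,dv\le1-\operatorname{aff}_{VW}.\end{aligned}$$
Adding one observation at a time, we obtain $H^2(Q_\theta^n,Q_{\theta'}^n)\le nH^2(P_\theta^m,P_{\theta'}^m)$. This proves (a).

For (b), retain $\lfloor n/2m\rfloor$ windows of length $m$, separated by unobserved gaps of length $m$. By the first paragraph, their joint law is within $O(n^{-39})$ of the product law in total variation. Affinity increases under marginalization. Changing one argument changes it by at most the Hellinger distance. For $|\theta'-\theta|>r_n$ it follows that
$$\operatorname{aff}(P_\theta^n,P_{\theta'}^n)\le e^{-cn^\varepsilon}+O(n^{-10}).$$

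By (3.7), the grid point nearest to $\theta$ has likelihood at least $p_\theta(Y)/2$, except with probability $O(n^{-3/2})$. Markov's inequality gives
$$P_\theta\big(p_{\theta'}(Y)\ge p_\theta(Y)/2\big)\le\sqrt2\operatorname{aff}(P_\theta^n,P_{\theta'}^n).$$
A union bound over the $O(n^4)$ distant grid points completes the proof. ∎

### 4.3 The minimax exponent

Define the *endpoint orbit* by $e_0=1$ and
$$e_{t+1}=F_\theta(e_t)-d_t\in(0,1],\qquad d_t=\lceil F_\theta(e_t)\rceil-1 .$$
For $w=d_0\cdots d_{k-1}$, the cylinder $[w]=g_w([0,e_k))$ is the one adjacent to $1$. By induction, the parameters sharing this word form an interval. On it, differentiating the recursion gives
$$\frac{de_k}{d\theta}\ge c\prod_{t<k}F_\theta'(e_t)\ge cb^k\qquad(k\ge1).\tag{4.1}$$

**Theorem 4.3 (Minimax rate).** Under Assumption 2.1, for every $\sigma>0$,
$$\inf_{\tilde\theta_n}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta|\tilde\theta_n-\theta|=n^{-\alpha_*+o(1)} ,$$
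where the infimum is over all estimators. The estimator $\hat\theta_n$ attains this rate.

*Proof.* Fix a small $\varepsilon>0$.

*Upper bound.* Let $\Delta=\theta'-\theta>0$ be small. Put $I=[1-c_1\Delta,1)$ and $N=\lceil2\log(1/\Delta)/\log b\rceil$. Let $c_0$ be the reciprocal of the maximum of $F'$ on $\Theta\times[0,1]$.

We follow a subinterval $A$, initially $I$, under $T=T_{\theta'}$, and stop as soon as $|T^tA|\ge c_0$. Before stopping, $T^tA$ contains at most one discontinuity in its interior. If it contains one, $A$ splits in two. Keep the right part if its length is at least $|I|/(2N)$, and otherwise keep the left part.

Once a right part is kept, all its later images start at $0$, so it is not split again before stopping. Thus $|A|\ge|I|/(2N)$ throughout the first $N$ steps. Since $b^N|I|/(2N)>1$, the procedure stops at some $k\le N$.

At that time $A$ lies in one cylinder, and bounded distortion gives $e^{S_k(x)}\ge c/\Delta$ on $A$. In particular, $k\to\infty$ as $\Delta\to0$, so $D_k(x)\ge(\gamma_*-\varepsilon/2)S_k(x)$. Since $\gamma_*>0$, Theorem 3.5(a) gives
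$$H^2(P_\theta^k,P_{\theta'}^k)\ge\Delta^{2-\gamma_*+\varepsilon}\tag{4.2}$$
for all pairs with $\Delta$ below a threshold $\Delta_1(\varepsilon)$.

For $\Delta\ge\Delta_1$, the distance $H(P_\theta^2,P_{\theta'}^2)$ is bounded away from zero. Indeed, it is continuous on a compact set. If it vanished, Gaussian deconvolution would give $T_\theta=T_{\theta'}$ almost everywhere, which fails near $0$.

Hellinger distance increases with the window length. Lemma 4.2(b) therefore applies, uniformly in $\theta$, with $r_n=n^{-(1-2\varepsilon)/(2-\gamma_*+\varepsilon)}$. The risk is at most $r_n+O(n^{-3/2})$.

*Lower bound.* We construct a parameter whose endpoint orbit repeats a word of low information.

Choose a large $\ell$ and a pair $(\theta,x)$ with $D_\ell^\theta(x)\le(\gamma_*+\varepsilon)S_\ell^\theta(x)$. By Lemma 3.1, changing at most two digits of its word produces a full word $v\ne0^\ell$. On $[v]$, the value of $D_\ell$ differs from $D_\ell(x)$ by at most $\log(C\ell)$, by Lemma 3.4(b). The value of $S_\ell$ differs from $S_\ell(x)$ by at most $C$. For $\ell$ large enough, continuity gives an interval $U\subseteq\Theta$ of positive length on which $v$ is full and
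$$D_\ell^{\theta'}(x')+\log(C_0\ell)\le(\gamma_*+2\varepsilon)S_\ell^{\theta'}(x')\qquad(\theta'\in U,\ x'\in[v]).\tag{4.3}$$
The fixed point $z_v(\theta')$ of $g_{v,\theta'}$ is continuous in $\theta'$. Its orbit is periodic and stays in $(0,1)$.

By (4.1), some $e_t$ has a discontinuity in the interior of $U$. Take the least such $t$ and a discontinuity $\theta_a$. Immediately to the right of $\theta_a$, the function $e_t$ is positive, continuous, and has limit $0$ at $\theta_a$.

For large $j$, the unreduced iterate $F_\theta^{\circ j}(e_t(\theta))$ reaches $1$ within this right neighbourhood. Let $\theta_b$ be the first point where it does. On $(\theta_a,\theta_b)$ it equals $e_{t+j}$ and runs continuously from $0$ to $1$. The intermediate value theorem gives $\theta'\in(\theta_a,\theta_b)$ with $e_{t+j}(\theta')=z_v(\theta')$.

Fix this $\theta'$. The implicit constants in the rest of the proof may depend on it and on $\ell,t,j$. For $k=t+j+i\ell$, the cylinder adjacent to $1$ has length comparable to $e^{-S_k}$. On it, (4.3) and Lemma 3.4(c) give $D_k\le(\gamma_*+2\varepsilon)S_k+O(1)$.

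Given a small $\Delta$, take the largest such $k$ whose cylinder contains $[1-C_1\Delta,1)$. Then $e^{-S_k}\asymp\Delta$. For $m\ge\Lambda$, Theorem 3.5(b) gives
$$H^2(P_{\theta'-\Delta}^m,P_{\theta'}^m)=O\big(m^4\Delta^{2-\gamma_*-2\varepsilon}\big).$$
Take $m=\lceil n^\varepsilon\rceil$ and $\Delta=n^{-(1+5\varepsilon)/(2-\gamma_*-2\varepsilon)}$. Lemma 4.2(a) shows that $\mathrm{TV}(P_{\theta'-\Delta}^n,P_{\theta'}^n)\to0$. Every estimator therefore has risk at least $(1-o(1))\Delta/4$ at one of these two parameters.

Letting $\varepsilon\to0$ in both bounds proves the theorem. ∎

### 4.4 The exponent at almost every parameter

**Definition 4.4 (Regular parameter).** A parameter $\theta$ is *regular* if its endpoint orbit is equidistributed for $\mu_\theta$, satisfies $e_t<1$ for all $t\ge1$, and satisfies $\log(1-e_t)=o(t)$.

Appendix A proves that Lebesgue-almost every parameter is regular.

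**Theorem 4.5 (Pointwise rate).** Under Assumption 2.1, the following hold for every $\sigma>0$.

(a) If $\theta$ is regular and $\beta<\alpha(\theta)$, then almost surely $|\hat\theta_n-\theta|\le n^{-\beta}$ for all large $n$.

(b) If $\theta$ is regular and $\beta>\alpha(\theta)$, then
$$\sup_{|\theta'-\theta|\le n^{-\beta}}\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\to0 .$$

(c) For any estimators $\tilde\theta_n$, the set of $\theta$ such that $P_\theta(|\tilde\theta_n-\theta|\le n^{-\beta})\to1$ for some $\beta>\alpha(\theta)$ has Lebesgue measure zero.

*Proof.* Fix a regular $\theta$ and a small $\varepsilon>0$. Let $\Delta=|\theta'-\theta|\to0$ and $\theta^+=\max(\theta,\theta')$. The times with $e_k\ge1/2$ have positive asymptotic density. We can therefore choose such a time with
$$k\lambda(\theta)=(1-\varepsilon+o(1))\log(1/\Delta).$$
Let $w$ consist of the first $k$ endpoint digits of $\theta$. Equidistribution and Lemma 3.1(a) give
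$$g'_{w,\theta^+}=\Delta^{1-\varepsilon+o(1)},\qquad 1-C\Delta\le g_{w,\theta^+}(e_k)\le1 .$$
Regularity also gives $\min_{1\le t\le k}(1-e_t)=\Delta^{o(1)}$. Hence some $z\in[e_k,e_k+\Delta^{\varepsilon/2}]$ satisfies $g_{w,\theta^+}(z)=1$, and
$$x_t(w,z,\theta^+)\le e_t+\Delta^{\varepsilon/2}<1\qquad(1\le t\le k).$$
Thus the $\theta^+$-cylinder $[w]$ is adjacent to $1$ and has length $\Delta^{1-\varepsilon+o(1)}$. It contains $[1-C_1\Delta,1)$.

For $x$ in this cylinder, $|T_{\theta^+}^tx-e_t|\le C\Delta+b^{t-k}$. Apply (3.9) at $\theta^+$ with $\ell$ fixed. By continuity of $D^\theta(a)$, we may replace the parameter by $\theta$ and the orbit by $(e_t)$, at a cost of $o(k)$. The function $D_\ell^\theta$ is bounded and has finitely many discontinuities, so equidistribution applies to it. Letting $\ell\to\infty$ afterwards gives
$$D_k^{\theta^+}(x)=(\kappa(\theta)+o(1))k .$$
Write $\gamma=\gamma(\theta)>0$. For $m\ge\Lambda$, the two parts of Theorem 3.5 now yield
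$$\Delta^{2-\gamma(1-\varepsilon)+o(1)}\le H^2(P_\theta^m,P_{\theta'}^m)\le m^4\Delta^{(2-\gamma)(1-\varepsilon)+o(1)}.\tag{4.4}$$

For (a), choose $\varepsilon$ small in terms of $\beta$. Combine the left inequality with the separation of distant parameters proved in Theorem 4.3. Lemma 4.2(b) and Borel–Cantelli give the claim.

For (b), use (3.7) when $\Delta\le n^{-4}$. Otherwise use the right inequality and Lemma 4.2(a), with $\varepsilon$ so small that $\beta(2-\gamma)(1-\varepsilon)>1+4\varepsilon$.

For (c), it suffices to treat each rational $\beta$. Put $f_n(\theta)=P_\theta(|\tilde\theta_n-\theta|\le n^{-\beta})$, extended by zero outside $\Theta$. Let $\Omega$ be the set of regular $\theta$ with $\alpha(\theta)<\beta$ and $f_n(\theta)\to1$.

Set $h_n=3n^{-\beta}$. The success events at $\theta$ and $\theta+h_n$ are disjoint. Part (b), with a slightly smaller exponent, therefore gives $f_n(\theta+h_n)\to0$ on $\Omega$. Consequently
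$$\int_\Omega f_n\to|\Omega|,\qquad\int_{\Omega+h_n}f_n\to0 .$$
The symmetric difference of $\Omega$ and $\Omega+h_n$ has measure tending to zero. Hence $|\Omega|=0$. ∎

### 4.5 Short segments

**Proposition 4.6 (Short segments lose the gain).** Suppose the data are $n$ independent stationary segments, each of length $k=o(\log n)$. For every $\beta>1/2$, the total variation distance between the data laws tends to zero uniformly over $|\theta-\theta'|\le n^{-\beta}$.

*Proof.* Use Proposition 3.3 with $s=\Lambda$. The observation density $q$ and its conditional version $q_E$ given $E$ are both mixtures of the $\varphi_a$. Joint convexity of $(u,v)\mapsto u^2/v$ gives
$$\|r\|_2^2=\bar P_{\theta'}(E)^2\int\frac{q_E^2}{q}\le C(k+\Lambda)^2\Delta^2e^{k/\sigma^2}.$$
Thus $H(P_\theta^k,P_{\theta'}^k)\le n^{-\beta+o(1)}$. The Hellinger distance between $n$ independent copies is at most $\sqrt n$ times this quantity. ∎

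### 4.6 Discussion

The formula has a direct interpretation. A parameter change of size $\Delta$ creates orbit pieces that the old map cannot shadow. They occur with frequency of order $\Delta$, and each follows the endpoint orbit for about $\log(1/\Delta)/\lambda$ steps.

A rare pattern of bounded length would contribute information of order $\Delta^2$ per observation. Here the pattern becomes longer as it becomes rarer, which multiplies the information by $\Delta^{-\kappa/\lambda}$. At a regular parameter, accuracy $\Delta$ therefore requires $\Delta^{-(2-\kappa/\lambda)+o(1)}$ observations.

#### 4.6.1 Limitations

We determine exponents and leave the subpolynomial factors open. The rate $\kappa$ is given by a limit, with the convergence bound of Lemma 3.4(d), and we have no closed form for it. The noise level is assumed known. We make no claim about the cost of computing the likelihood.

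The initial state is random. Some such condition is necessary, since the orbit of $0$ carries no information about $\theta$.

The proofs use uniform expansion and the ordering of branches in Assumption 2.1. They do not cover maps with critical points, such as the logistic family, or systems in higher dimensions.

## 5 Conclusion

For monotone expanding families, the sample complexity of learning from one noisy orbit is governed by the ratio of Rényi information to expansion. The typical value of this ratio gives the exponent at almost every parameter, and its smallest value gives the minimax exponent. Grid maximum likelihood attains both. At every finite noise level the optimal error is polynomially smaller than $n^{-1/2}$, and this improvement requires orbit segments of at least logarithmic length.

## Appendix A: Regular Parameters Have Full Measure

**Lemma A.1.** Under Assumption 2.1, almost every $\theta\in\Theta$ is regular.

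*Proof.* We prove an exponential estimate for initial points and transfer it to parameters.

*Initial points.* Let $f$ be $1$-Lipschitz with $|f|\le1$, and put $\bar f=f-\int f\,d\mu_\theta$. Fix $\ell\ge2$ and use the weight $\psi=e^{\bar f/\ell^2}$, for which $L=1$ is allowed. For a uniform initial point,
$$\bar{\mathbb E}_\theta\exp\Big(\ell^{-2}\sum_{t<k}\bar f(X_t)\Big)=\int\mathcal L_\psi^k1 .$$
Each further block of $\ell$ steps multiplies this integral by $\mathbb E\exp(\ell^{-2}\sum_{t<\ell}\bar f(X_t))$, where now the density of $X_0$ is a filter. By Lemma 3.2(b), the inner sum has mean at most $C$. Its absolute value is at most $2\ell$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ bounds the multiplier by $1+C/\ell^2$.

Markov's inequality, applied to $f$ and $-f$, gives
$$\bar P_\theta\Big(\Big|\sum_{t<k}\bar f(X_t)\Big|>\varepsilon k\Big)\le C\exp\Big(-\frac{\varepsilon k}{\ell^2}+\frac{Ck}{\ell^3}\Big).$$
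For large $\ell$ this is exponentially small in $k$. Also $\bar P_\theta(X_k>1-e^{-\varepsilon k})\le Ce^{-\varepsilon k}$. The union of these two events therefore has probability at most $Ce^{-c_\varepsilon k}$, with $c_\varepsilon>0$ independent of $\theta$.

*Parameters.* By (4.1), only countably many parameters have $e_t=1$ for some $t\ge1$. Discard them. Fix an interval $U=[\theta^*-\eta,\theta^*)\subseteq\Theta$. For $\theta\in U$, let $w$ consist of its first $k$ endpoint digits, and define
$$\zeta_k(\theta)=g_{w,\theta^*}(e_k(\theta)).$$
Strict monotonicity in the parameter makes $(w,e_k(\theta))$ admissible for $\theta^*$. By Lemma 3.1(a), the $T_{\theta^*}$-orbit of $\zeta_k(\theta)$ stays within $C\eta$ of $e_t(\theta)$ for $t\le k$. It ends at $e_k(\theta)$.

Parameters with different words are mapped into disjoint cylinders. On each interval with a fixed word, (4.1) and Lemma 3.1(a) give
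$$\zeta_k'(\theta)\ge c\,\frac{g'_{w,\theta^*}(e_k)}{g'_{w,\theta}(e_k)}\ge ce^{-C\eta k}.$$
Hence $|\zeta_k^{-1}(V)|\le Ce^{C\eta k}|V|$ for every measurable $V$.

Choose $\eta$ so small that $C\eta<c_\varepsilon$. By Borel–Cantelli, almost every $\theta\in U$ satisfies, for all large $k$,
$$\Big|\frac1k\sum_{t<k}f(e_t(\theta))-\int f\,d\mu_{\theta^*}\Big|\le\varepsilon+C\eta,\qquad 1-e_k(\theta)\ge e^{-\varepsilon k}.$$
Cover $\Theta$, apart from its right endpoint, by finitely many such intervals. Let $\eta\to0$ and then $\varepsilon\to0$ along sequences, using weak continuity of $\mu_\theta$. Taking a countable family of functions $f$ whose span is dense in $C[0,1]$ completes the proof. ∎
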